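\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{Approximate Markov Blankets of Bounded Dimension for Boltzmann Machines and Spin Glasses with Gaussian Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We describe the law of Gaussian couplings after a spin configuration has been selected from them by an arbitrary rule. Let $G$ be a matrix, or a tensor of fixed order, with independent $N(0,1/N)$ entries, and let $\sigma$ be any discrete random variable whose mutual information with $G$ is $O(N)$. For every $\eps>0$ there are a random subspace $W\subset\R^N$, of dimension bounded independently of $N$, and local fields $F$ attached to $W$, such that
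\[
\E\,\|G-F-\sQ_WG'\|\le\eps,
\qquad
G'\text{ a copy of }G\text{ independent of }(\sigma,W,F).
\]
Here $\|\cdot\|$ is the operator (injective) norm and $\sQ_W$ removes the fields generated by $W$. No symmetry, Hamiltonian or condition on the temperature is needed. For Gibbs measures with an arbitrary finitely supported prior we also obtain a planted model within $\eps N$ of the quenched law in relative entropy. When the rule is a polynomial of fixed degree $d$, the subspace can be found causally. Up to small errors in the output and in the injective norm of the input, the polynomial is reproduced by $d$ rounds of boundedly many local-field queries, with unrestricted computation between rounds. As an application, we determine the best energy of noise-stable algorithms in layered models with finite scalar spin sets and interactions of any fixed order. It is a single-site variational problem in the cavity fields of the Constructive Cavity Method.
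\end{abstract}

\section{Introduction}\label{sec:intro}

The Constructive Cavity Method (CCM)~\cite{Franchini} cuts a disordered system into finitely many blankets and treats the fields crossing their interfaces as fresh Gaussian variables. Franchini, Concetti, Bardella and Pan~\cite{FCBP} use it to derive the Parisi-type functional of restricted and deep Boltzmann machines (RBM/DBM). The pressure of these models is now known rigorously~\cite{CIM,BM,BCHIM}. The physical argument in Ref.~\cite{FCBP} raises a different question. That argument first selects a ground state and then reasons about the remaining disorder through interface fields. A ground state, however, depends on every coupling. In what sense is any of the disorder still fresh after the selection?

We answer this question for every selection rule. The couplings form a Gaussian matrix or tensor $G$ on $N$ sites. The selected object $\sigma$ may be a ground state, a Gibbs sample, a finite tree of states, or the output of an arbitrary algorithm. We only require that it is discrete and carries $O(N)$ information about $G$, which is automatic if it takes $e^{O(N)}$ values.

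The central object is a subspace $W\subset\R^N$ together with the local fields that it generates. For a matrix these are the vectors $Gw$ and $G^\top w$ with $w\in W$. Theorem~\ref{thm:blanket} states that, up to a small error in injective norm,
\[
G=F+\sQ_WG',
\qquad
\dim W=O(1),
\]
where $F$ specifies these fields and $G'$ is a Gaussian tensor independent of $(\sigma,W,F)$. Thus $(W,F)$ is an approximate Markov blanket between the selection and the rest of the disorder. Unlike the partition used in the CCM, it cannot be fixed in advance. Theorem~\ref{thm:gibbs} gives a version in relative entropy for Gibbs measures, at all temperatures and for any finitely supported prior.

Both results follow from a theorem on algorithms. By Theorem~\ref{thm:causal}, any polynomial map of fixed degree $d$ can be simulated by building such a blanket in $d$ adaptive rounds, at the price of a small noise in its output and a small change of $G$ in injective norm. The polynomial need not have any symmetry. For layered models with finite scalar spin sets, we deduce in Theorem~\ref{thm:alg} that the best energy per spin of a noise-stable algorithm is
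\[
\cE=\sup\sum_{p=1}^K\lambda_p\,\E\bigl[s_px_p+h_p(s_p)\bigr].
\]
Here $x_p$ is the constructive cavity field of layer $p$, and the supremum runs over layer-wise profiles and single spins $s_p$ subject to one inequality per layer and blanket.

Section~\ref{sec:practice} defines blankets and states the three structure theorems. Section~\ref{sec:model} introduces the layered model and states the energy formula. The proofs occupy Sections~\ref{sec:poly}--\ref{sec:eval}. Section~\ref{sec:checks} tests the statements on examples, and Section~\ref{sec:relation} compares them with earlier work. The standard facts (F1)--(F5) used in the proofs are stated in Appendix~\ref{app:tech}.

\section{Blankets in practice}\label{sec:practice}

Fix an order $n\ge2$ and let $\T=(\R^N)^{\otimes n}$. Euclidean norms are written $|\cdot|$, and all Euclidean spaces have finite dimension. The injective norm is
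\[
\|A\|=\max_{|v_1|=\cdots=|v_n|=1}\langle A,v_1\otimes\cdots\otimes v_n\rangle\le|A|.
\]
For $n=2$ it is the operator norm. It bounds the change in energy per spin uniformly over configurations. Let $\gamma$ be the law of a tensor $G$ with independent $N(0,1/N)$ entries, so that $\|G\|$ is of order one.

We write $D(\mu\,|\,\nu)$ for relative entropy, $\cW_1$ for the $L^1$ Wasserstein distance associated with $\|\cdot\|$, and $\cW_2\ge\cW_1$ for the $L^2$ Wasserstein distance associated with $|\cdot|$. For $s\in[0,1]$, we let $\mu^s$ be the law of $\sqrt{1-s^2}\,X+sG$, where $X\sim\mu$ and $G\sim\gamma$ are independent.

\subsection*{Interface and core}

For a subspace $W\subset\R^N$, let $\T_W$ be the span of the products $v_1\otimes\cdots\otimes v_n$ with at least $n-1$ factors in $W$. If $P$ is the orthogonal projection on $W$, the orthogonal projections on $\T_W$ and on its complement are
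\[
\sP_W=P^{\otimes n}+\sum_{t=1}^nP^{\otimes(t-1)}\otimes(\Id-P)\otimes P^{\otimes(n-t)},
\qquad
\sQ_W=\Id-\sP_W.
\]
In particular,
\begin{equation}\label{eq:proj}
\|\sP_WA\|\le(n+1)\|A\|,
\qquad
\|\sQ_WA\|\le(n+2)\|A\|.
\end{equation}
The \emph{interface} $\sP_WG$ records the local fields obtained by contracting $n-1$ slots of $G$ with vectors of $W$. The \emph{core} is $\sQ_WG$, which for a matrix equals $(\Id-P)G(\Id-P)$.

A \emph{blanket} is a pair $(W,F)$ with $F\in\T_W$. Its law $\gamma_{W,F}$ is the law of $F+\sQ_WG$, that is, $\gamma$ conditioned on the interface being $F$. A \emph{$k$-blanket mixture} is a mixture, with finite first moment, of laws $\gamma_{W,F}$ with $\dim W\le k$.

\begin{theorem}[Arbitrary selection]\label{thm:blanket}
For every $n\ge2$, $C_0>0$ and $\eps>0$ there is $k$ such that the following holds for all $N$.
\begin{enumerate}
\item[(a)] Every probability measure $\mu$ with $D(\mu\,|\,\gamma)\le C_0N$ is within $\cW_1$ distance $\eps$ of a $k$-blanket mixture.
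\item[(b)] Let $G\sim\gamma$, and let $\sigma$ be a discrete random variable with mutual information $I(\sigma;G)\le C_0N$. On an extension of the probability space there are a blanket $(W,F)$ with $\dim W\le k$ and a tensor $G'\sim\gamma$, independent of $(\sigma,W,F)$, such that
\[
\E\,\|G-F-\sQ_WG'\|\le\eps.
\]
\end{enumerate}
\end{theorem}

For example, apply (a) to $\gamma$ conditioned on an event of probability at least $e^{-C_0N}$. Then some blanket law has mean distance at most $\eps$ from that event. Up to a small error in injective norm, every large deviation of speed $N$ can therefore be produced by prescribing boundedly many local fields.

\subsection*{Gibbs measures}

Let $\rho$ be a probability measure on any finite set of configurations, and suppose that
\begin{equation}\label{eq:HLip}
|H(\sigma,A)-H(\sigma,A')|\le\beta N\|A-A'\|
\qquad\text{for all }\sigma,A,A'.
\end{equation}
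The quenched joint law of configuration and disorder is
\[
\Pi(\sigma,dG)=\frac{\rho(\sigma)e^{H(\sigma,G)}}{Z(G)}\,\gamma(dG),
\qquad
Z(G)=\sum_\sigma\rho(\sigma)e^{H(\sigma,G)}.
\]

\begin{theorem}[Planting]\label{thm:gibbs}
For every $n\ge2$, $\beta>0$ and $\eps>0$ there are $k$ and $t\in(0,\eps]$ with the following property. For all $N$, $\rho$ and $H$ satisfying \eqref{eq:HLip}, there are $k$-blanket mixtures $\bar\gamma_\sigma$ such that
\[
\widehat\Pi(\sigma,dG):=\Pi(\sigma)\,\bar\gamma_\sigma^{\,t}(dG)
\qquad\text{satisfies}\qquad
D(\widehat\Pi\,|\,\Pi)\le\eps N.
\]
\end{theorem}

Under $\widehat\Pi$ one draws the configuration and its blanket first, and Gaussian couplings afterwards. By data processing, the resulting disorder has relative entropy at most $\eps N$ with respect to $\gamma$.

\subsection*{Causal blankets}

An \emph{exploration} of $G$ with $r$ rounds and size $k$ uses an independent random seed to choose subspaces
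\[
\{0\}=W_0\subset W_1\subset\cdots\subset W_r,
\qquad
\dim W_r\le k.
\]
In round $\ell$ it chooses $W_\ell$ and receives the answer $\sP_{W_\ell}G$. Each choice, and the final output, is an arbitrary measurable function of the seed and the answers already received. Orthogonal projections of a Gaussian are independent, so induction on $\ell$ gives
\begin{equation}\label{eq:fresh}
\operatorname{Law}(G\mid\text{seed and first $\ell$ answers})=\gamma_{W_\ell,\,\sP_{W_\ell}G}.
\end{equation}

\begin{theorem}[Polynomials are explorations]\label{thm:causal}
Let $n\ge2$, $d\ge1$ and $\eps\in(0,1]$. Let $f:\T\to\cH$ be a polynomial of degree at most $d$ with values in a Euclidean space, with $\E|f(G)|^2\le1$. There is an exploration with $d$ rounds and size at most $(2/\eps)^{C(n,d)}$ with the following property. Its run on an input $G'\sim\gamma$ can be coupled with a pair $(G,z)$ so that
\[
\text{output}=f(G)+\frac{\eps z}{\sqrt N},
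\qquad
\E\|G-G'\|\le\eps,
\]
where $G\sim\gamma$ and $z$ is a standard Gaussian vector of $\cH$ independent of $G$.
\end{theorem}

For $\cH=\R^N$ the output noise has mean square $\eps^2$. For $\cH=\T$ its injective norm is of order $\eps$.

\section{The layered model with Gaussian couplings}\label{sec:model}

Partition the sites into layers $L_1,\ldots,L_K$, with $|L_p|/N\to\lambda_p>0$. The spins of layer $p$ take values in a finite set $S_p\subset[-1,1]$ and feel a potential $h_p:S_p\to\R$. Let $\hat\sigma^p\in\R^N$ agree with $\sigma/\sqrt N$ on $L_p$ and vanish elsewhere. Given real coefficients $b_{p_1\ldots p_n}$, set
\begin{equation}\label{eq:H}
H_N(\sigma)=N\sum_{p_1,\ldots,p_n}b_{p_1\ldots p_n}\langle G,\hat\sigma^{p_1}\otimes\cdots\otimes\hat\sigma^{p_n}\rangle
+\sum_{p=1}^K\sum_{i\in L_p}h_p(\sigma_i).
\end{equation}
This Hamiltonian satisfies \eqref{eq:HLip}. For $\bq=(q^{(1)},\ldots,q^{(K)})$ define
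\[
\xi(\bq)=\sum_{p_1,\ldots,p_n}b_{p_1\ldots p_n}^2\prod_{t=1}^n\lambda_{p_t}q^{(p_t)},
\qquad
\xi_p=\frac1{\lambda_p}\frac{\partial\xi}{\partial q^{(p)}}.
\]
The Ising RBM/DBM has $n=2$, $S_p=\{\pm1\}$ and $b_{p,p+1}=\sqrt2\beta_p$, all other coefficients being zero. In the notation of Ref.~\cite{FCBP}, it has $\xi(\bq)=\bq^\top M_1\bq$ and $\xi_p(\bq)=(M\bq)_p$.

A \emph{profile} is a finite sequence $\mathbf0=\bq_0\le\bq_1\le\cdots\le\bq_r\le\mathbf1$, ordered componentwise. Let $z_1,\ldots,z_r$ be independent standard Gaussians, and let $\omega$ be an independent uniform variable. The constructive cavity field of layer $p$ is
\[
x_p=\sum_{\ell=1}^rz_\ell\sqrt{\xi_p(\bq_\ell)-\xi_p(\bq_{\ell-1})}.
\]
Measurable spin rules $s_p=s_p(\omega,z_1,\ldots,z_r)\in S_p$ are \emph{admissible} for the profile if
\begin{equation}\label{eq:admissible}
\E\Bigl[\E\bigl(s_p\mid\omega,z_1,\ldots,z_{\ell-1}\bigr)^2\Bigr]\ge q_\ell^{(p)}
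\qquad\text{for all }p\text{ and }1\le\ell\le r.
\end{equation}
In words, an overlap must already be fixed before it can generate a field. Define
\begin{equation}\label{eq:E}
\cE=\sup\sum_{p=1}^K\lambda_p\,\E\bigl[s_px_p+h_p(s_p)\bigr],
\end{equation}
the supremum being over all profiles and admissible rules.

Let $G_\delta$ be a Gaussian copy of $G$ with entrywise correlation $1-\delta$. A possibly randomized map $G\mapsto\sigma(G)$ into the configurations is \emph{$(\delta,\tau)$-stable} if
\[
\E|\sigma(G)-\sigma(G_\delta)|^2\le\tau N,
\]
where both runs use the same seed.

\begin{theorem}[Energy of stable algorithms]\label{thm:alg}
Consider the model \eqref{eq:H}.
\begin{enumerate}
\item[(a)] There is $C$, depending only on the model, such that for all fixed $\delta,\tau\in(0,1)$ and every sequence of $(\delta,\tau)$-stable algorithms,
\[
\limsup_{N\to\infty}\E\bigl(H_N(\sigma(G))/N-\cE\bigr)_+\le C\sqrt\tau.
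\]
\item[(b)] For every $\tau>0$ there are $\delta>0$ and algorithms, $(\delta,\tau)$-stable for large $N$, for which $H_N(\sigma(G))/N$ converges in probability to a constant at least $\cE-\tau$. They use $O(N^n)$ arithmetic operations and $O(N)$ evaluations of fixed single-site functions.
\end{enumerate}
\end{theorem}

\section{Interface structure of polynomial maps}\label{sec:poly}

We first show that the part of a tensor-valued polynomial that is visible in injective norm is a short sum of products. In this section $g$ and $z$ are independent standard Gaussian vectors of arbitrary dimensions. A polynomial in $(g,z)$ has \emph{type} $0$ if it does not depend on $z$, and type $1$ if it is linear in $z$. Its \emph{degree} is its degree in $g$.

\begin{lemma}\label{lem:chaos}
Let $E_1,\ldots,E_n$ be Euclidean spaces. Let $Y(g,z)\in E_1\otimes\cdots\otimes E_n$ be a polynomial of type $0$ or $1$ and degree at most $d$, with $\E|Y|^2\le1$. For every $\eta\in(0,1]$,
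\[
Y=\sum_{j=1}^ma_j^1\otimes\cdots\otimes a_j^n+R,
\qquad
\E\|R\|\le\eta.
\]
The factors are polynomials of degree at most $d$, and their types add up to the type of $Y$ in each product. The numbers $m$ and $\E|a_j^t|^2$ are at most $(2/\eta)^{C(n,d)}$.
\end{lemma}

\begin{proof}
We first take $n=2$ and use induction on $d$. We write the argument for type $1$. For type $0$, omit the slot of $z$.

Let $T$ be a coefficient tensor with one slot in $E_1$, one in $E_2$, one for $z$ and $d$ for $g$. A \emph{flattening} of $T$ is a matrix obtained by placing $E_1$ on the row side, $E_2$ on the column side, and each Gaussian slot on one of the two sides. Let $Y_T$ be the projection of $T[z,g,\ldots,g]$ on the $d$th Hermite chaos in $g$. It has the same terms of degree $d$ as $T[z,g,\ldots,g]$, and $\E|Y_T|^2\le d!\,|T|^2$. We claim that
\begin{equation}\label{eq:flat}
|T|\le1\ \text{ and all flattenings have operator norm}\le\theta
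\quad\Longrightarrow\quad
\E\|Y_T\|\le C_d\sqrt\theta.
\end{equation}

All derivatives of $Y_T$ of order less than $d$ are centered in $g$. Applying (F3) $d$ times therefore gives
\[
\E\|Y_T\|\le(\pi/2)^d\,d!\;\E\bigl\|T[z,g^1,\ldots,g^d]\bigr\|,
\]
with independent copies $g^1,\ldots,g^d$ of $g$. Write $\|A\|_4^4=\operatorname{tr}(AA^\top AA^\top)\ge\|A\|^4$. For deterministic matrices $A_i$, Wick's formula gives
\[
\E\Bigl\|\sum_ig_iA_i\Bigr\|_4^4
=\Bigl|\sum_iA_iA_i^\top\Bigr|^2+\Bigl|\sum_iA_i^\top A_i\Bigr|^2+\sum_{i,j}\operatorname{tr}\bigl((A_iA_j^\top)^2\bigr).
\]
The last sum is at most $\sum_{i,j}|A_iA_j^\top|^2$, which equals the second term. The first two terms are $\|\cdot\|_4^4$ of the block row and the block column formed by the $A_i$. Thus integrating one Gaussian vector moves its slot to one of the two sides, at the cost of a factor $3$. A flattening has $\|\cdot\|_4^4\le\theta^2|T|^2$. Hence $\E\|T[z,g^1,\ldots,g^d]\|_4^4\le3^{d+1}\theta^2$, which proves \eqref{eq:flat}.

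Now write the top Hermite component of $Y$ as $Y_T$ with $|T|\le1$. As long as some flattening has a singular value above $\theta$, subtract the corresponding rank-one term. Each subtraction lowers the squared norm by at least $\theta^2$. We obtain
\[
T=\sum_{j\le m_0}u_j\otimes v_j+T',
\qquad m_0\le\theta^{-2},\quad |u_j|,|v_j|\le1,
\]
where $T'$ satisfies the hypothesis of \eqref{eq:flat}. The division of the slots between $u_j$ and $v_j$ may depend on $j$.

Let $a_j^1\in E_1$ and $a_j^2\in E_2$ be the Hermite polynomials with coefficient tensors $u_j$ and $v_j$. Exactly one of them contains $z$. The polynomials $Y_{u_j\otimes v_j}$ and $a_j^1\otimes a_j^2$ have the same terms of degree $d$. By H\"older's inequality and (F2), both have $L^2$ norm at most $C_d$. Consequently
\[
Y=\sum_{j\le m_0}a_j^1\otimes a_j^2+Y_{T'}+Y',
\]
where $Y'$ has the type of $Y$, degree at most $d-1$, and $L^2$ norm at most $1+2C_d\theta^{-2}$. If $d=0$, then $Y'=0$. Choose $\theta$ with $C_d\sqrt\theta=\eta/2$, and apply the induction hypothesis to the normalized $Y'$ so that its remainder contributes at most $\eta/2$. All bounds remain polynomial in $1/\eta$.

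For $n>2$, apply the matrix case to $E_1\otimes(E_2\otimes\cdots\otimes E_n)$ with accuracy $\eta/2$. The operator norm of this grouping dominates the injective norm. In each product $a\otimes B$, decompose $B$ by induction on $n$, with remainder $R'$. This remainder is a polynomial of bounded degree, so (F2) gives
\[
\E\|a\otimes R'\|\le C(n,d)\,(\E|a|^2)^{1/2}\,\E\|R'\|.
\]
A polynomially small accuracy for each $R'$ makes the sum of these errors at most $\eta/2$.
\end{proof}

\section{Constructive blankets}\label{sec:causal}

The next estimate shows that a tilt can be ignored when its gradient is small in injective norm, even if its relative entropy is of order $N$.

\begin{lemma}\label{lem:stein}
Let $V$ be either a polynomial bounded above or a Lipschitz $C^1$ function, and let $\mu\propto e^{NV}\gamma_{W,F}$ be a probability measure. Then
\[
\cW_1(\mu,\gamma_{W,F})\le\int\|\sQ_W\nabla V\|\,d\mu.
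\]
\end{lemma}

\begin{proof}
Let $\varrho=d\mu/d\gamma_{W,F}$, and let $\Psi$ be smooth and $1$-Lipschitz for $\|\cdot\|$. Let $X,X_u$ be jointly Gaussian with marginals $\gamma_{W,F}$ and correlation $u$. The Gaussian covariance identity gives
\[
\operatorname{Cov}\bigl(\Psi(X),\varrho(X)\bigr)
=\int_0^1\E\bigl[\varrho(X)\,\langle\nabla\Psi(X_u),\sQ_W\nabla V(X)\rangle\bigr]\,du.
\]
The left side is $\int\Psi\,d(\mu-\gamma_{W,F})$, and $\langle\nabla\Psi,A\rangle\le\|A\|$ for every $A$. Kantorovich duality finishes the proof.
\end{proof}

We now prove Theorem~\ref{thm:causal} in three steps. The idea is that the visible part of the gradient of $f$ lies in the interface of finitely many vectors of lower degree, and these vectors can be learned first. Let $\theta\in(0,1)$ be fixed below, and put $g=\sqrt NG$.

\subsection*{A triangular family of observations}

We define, for $\ell=d,d-1,\ldots,0$, polynomials $f_\ell$ of degree at most $\ell$ with $\E|f_\ell|^2\le1$, noise levels $\eta_\ell$, and observations
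\[
y_\ell=f_\ell(G)+\frac{\eta_\ell z_\ell}{\sqrt N}.
\]
The $z_\ell$ are standard Gaussian vectors, independent of each other and of $G$. Start from $f_d=f$ and $\eta_d=\eps$.

Suppose that $f_\ell$ and $\eta_\ell$ are given, with $\ell\ge1$. The tensor
\[
Y_\ell=\nabla_g\langle f_\ell,z_\ell\rangle\in\T
\]
has type $1$ and degree at most $\ell-1$, and $\E|Y_\ell|^2=\E|\nabla_gf_\ell|^2\le\ell$. Decompose it by Lemma~\ref{lem:chaos} with $\E\|R\|\le\theta\eta_\ell$. In each product, $n-1$ factors do not involve $z_\ell$. Let $f_{\ell-1}$ be the list of all these vectors of $\R^N$, divided by a constant $B_\ell\ge1$ so that $\E|f_{\ell-1}|^2\le1$.

In each product, replace these $n-1$ factors by the corresponding vectors of $B_\ell y_{\ell-1}$, and call the resulting sum $\widehat Y_\ell$. Each factor changes by a vector of $L^2$ norm $B_\ell\eta_{\ell-1}$. By H\"older's inequality and (F2), a choice of $\eta_{\ell-1}$ polynomially small in $\theta\eta_\ell$ gives
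\[
\E\|Y_\ell-\widehat Y_\ell\|\le2\theta\eta_\ell.
\]

Let $W_\ell$ be the span of all vectors in the lists $y_0,\ldots,y_{\ell-1}$, with $W_0=\{0\}$. Then $\dim W_d\le(2/(\theta\eps))^{C(n,d)}$. For $j\le\ell$ we have $\widehat Y_j\in\T_{W_\ell}$, so \eqref{eq:proj} yields
\begin{equation}\label{eq:small}
\E\|\sQ_{W_\ell}Y_j\|\le2(n+2)\theta\eta_j,
\qquad 1\le j\le\ell\le d.
\end{equation}

\subsection*{The observations leave the core almost fresh}

Let $F_\ell=\sP_{W_\ell}G$, let $\cF_\ell$ be generated by $y_0,\ldots,y_\ell$ and $F_\ell$, and let $\mu_\ell$ be the law of $G$ given $\cF_\ell$. Condition first on $y_0,\ldots,y_\ell$, which fixes $W_\ell$, and then on $F_\ell$. Since $f_0$ is constant, Bayes' formula gives
\[
\mu_\ell\propto e^{NV_\ell}\gamma_{W_\ell,F_\ell},
\qquad
V_\ell(A)=-\sum_{j=1}^{\ell}\frac{|y_j-f_j(A)|^2}{2\eta_j^2}.
\]
At the true tensor, $\nabla V_\ell(G)=\sum_{j=1}^\ell Y_j/\eta_j$. Lemma~\ref{lem:stein}, the tower property and \eqref{eq:small} imply
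\begin{equation}\label{eq:almostfresh}
\E\,\cW_1(\mu_\ell,\gamma_{W_\ell,F_\ell})\le2(n+2)d\,\theta,
\qquad 0\le\ell\le d.
\end{equation}

\subsection*{The exploration}

Set $\sD_\ell=\sP_{W_{\ell+1}}-\sP_{W_\ell}$ for $0\le\ell<d$, and $\sD_d=\sQ_{W_d}$. These are orthogonal projections with sum $\Id$. Each $\sD_\ell$ is $\cF_\ell$-measurable and expands $\|\cdot\|$ by at most a factor $2n+2$. With $A_\ell=\sD_\ell G$, the $\sigma$-field $\cF_\ell$ is generated by
\[
y_0,A_0,y_1,A_1,\ldots,A_{\ell-1},y_\ell.
\]
The image of $\gamma_{W_\ell,F_\ell}$ under $\sD_\ell$ equals the image of $\gamma$. Choose, measurably in this history, an optimal coupling $\pi_\ell$ of the images of $\mu_\ell$ and of $\gamma$ under $\sD_\ell$. By \eqref{eq:almostfresh}, its mean cost is at most $C(n,d)\theta$.

On input $G'$, the exploration generates a copy of the history. It starts by drawing $y_0$ from its seed. Given the history up to $y_\ell$, with $\ell<d$, it performs the following round.
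\begin{enumerate}
\item It queries $W_{\ell+1}$ and computes $A'_\ell=\sD_\ell G'$.
\item It draws $A_\ell$ from $\pi_\ell$, conditioned on the second coordinate being $A'_\ell$.
\item It draws $y_{\ell+1}$ from its conditional law given $(y_0,A_0,\ldots,y_\ell,A_\ell)$ in the original model.
\end{enumerate}
Each draw uses a new part of the seed. The output after $d$ rounds is $y_d$.

To complete the coupling, put $A'_d=\sD_dG'$, draw $A_d$ as in step 2, and define $G=\sum_{\ell=0}^dA_\ell$. By \eqref{eq:fresh}, given everything generated earlier, the law of $A'_\ell$ is the image of $\gamma$ under $\sD_\ell$. Thus $(A_\ell,A'_\ell)$ has conditional law $\pi_\ell$. It follows by induction that $(y_0,A_0,\ldots,y_d,A_d)$ has its original law, and hence so does $(G,y_d)$. Finally,
\[
\E\|G-G'\|\le\sum_{\ell=0}^d\E\|A_\ell-A'_\ell\|\le(d+1)C(n,d)\theta.
\]
Taking $\theta$ to be a small multiple of $\eps$ proves Theorem~\ref{thm:causal}. \qed

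\section{Langevin representation and blanket substitution}\label{sec:langevin}

A general selection rule is far from a polynomial of bounded degree. We therefore apply Theorem~\ref{thm:causal} to a different map, namely a flow that samples a tilted law of the couplings.

\begin{proposition}\label{prop:tilt}
Let $V:\T\to\R$ be $\beta$-Lipschitz for $\|\cdot\|$, with a gradient that is $\kappa$-Lipschitz for $|\cdot|$. Let $\nu\propto e^{NV}\gamma$ and $s\in(0,1/2]$. There is a $k$-blanket mixture $\bar\gamma$, with $k=k(n,\beta,\kappa,s)$, such that
\[
\cW_2(\bar\gamma,\nu^s)\le3\beta s,
\qquad
\cW_1(\bar\gamma,\nu)\le(4\beta+2c_n)s,
\]
where $c_n$ is the constant in \textup{(F1)}.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:stein} gives $\int\|A\|\,d\nu\le c_n+\beta$, and hence $\cW_1(\nu,\nu^s)\le(\beta+2c_n)s$. So it suffices to prove the first bound.

\emph{A Gaussian representation of $\nu^s$.} Consider the stationary reversible diffusion
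\[
dX_t=\bigl(\nabla V(X_t)-X_t\bigr)dt+\sqrt{2/N}\,dB_t,
\qquad X_0\sim\nu.
\]
Its integrated form is
\begin{equation}\label{eq:duhamel}
X_t=e^{-t}X_0+U_t+\Xi_t,
\qquad
U_t=\int_0^te^{u-t}\nabla V(X_u)\,du,
\end{equation}
where $\Xi$ is an Ornstein--Uhlenbeck process started at zero and independent of $X_0$. Choose $T$ with $e^{-T}=s$, and put $c=\sqrt{1-s^2}$, $U=U_T$ and $G=\Xi_T/c$. Then $G\sim\gamma$ and $|U|\le\beta$. The reversed path has the same law, so
\[
X_T=sX_0+U+cG,
\qquad
X_0=sX_T+U^*+cG^*,
\]
where $|U^*|\le\beta$ and $G^*\sim\gamma$ is independent of $X_T$. Eliminating $X_0$ gives
\[
cX_T-sG^*=G+(U+sU^*)/c.
\]
The left side has law $\nu^s$, and the right side is within $\beta(s^2+s)/c\le2\beta s$ of $G+U$. Thus
\begin{equation}\label{eq:rep}
\cW_2\bigl(\operatorname{Law}(G+U),\nu^s\bigr)\le2\beta s.
\end{equation}

\emph{Stability of the drift.} Write $\Xi_t=a_tG+\Xi_t^\circ$, with $\Xi^\circ$ independent of $G$ and $|a_t|\le1$. Fix $(X_0,\Xi^\circ)$. Equation \eqref{eq:duhamel} then defines $U$ as a function of $G$. For two values $A,A'$ of $G$, inequality \eqref{eq:holder} of the appendix gives
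\[
|U_t(A)-U_t(A')|\le\int_0^t\Bigl(\kappa|U_u(A)-U_u(A')|+\sqrt{8\kappa\beta\|A-A'\|}\Bigr)du.
\]
By Gronwall's lemma,
\begin{equation}\label{eq:Uholder}
|U(A)-U(A')|^2\le C\|A-A'\|.
\end{equation}
In this proof $C$ depends only on $n,\beta,\kappa,s$. In particular $\E|U(G)-U(G_\delta)|^2\le C\sqrt\delta$. By (F4), for each $\alpha\in(0,1)$ there is a polynomial $f$, of degree bounded in terms of $C$ and $\alpha$, with $\E|U-f|^2\le\alpha^2$ and $\E|f|^2\le\beta^2$.

\emph{Substitution of an exploration.} Apply Theorem~\ref{thm:causal} to $f/\beta$, with $\cH=\T$ and accuracy $\alpha$. Multiplying the output by $\beta$, we obtain an exploration of $G'$ with output $y$, and a coupling, such that
\[
\E\|y-U(G)\|\le C\alpha,
\qquad
\E\|G-G'\|\le\alpha.
\]
Let $\mathcal N$ be the convex hull of the tensors $\beta v_1\otimes\cdots\otimes v_n$ with unit factors. This is the ball of radius $\beta$ for the norm dual to $\|\cdot\|$, so it contains all values of $\nabla V$ and of $U$. Let $\bar y\in\mathcal N$ be nearest to $y$ for $\|\cdot\|$. Then
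\[
|\bar y-U(G)|^2\le2\beta\|\bar y-U(G)\|\le4\beta\|y-U(G)\|.
\]
Sampling $m=\lceil1/\alpha\rceil$ independent terms from a convex representation of $\bar y$ shows that some sum $\hat y$ of $m$ product tensors satisfies $|\hat y-\bar y|^2\le\beta^2\alpha$. Together with \eqref{eq:Uholder}, this gives
\[
\E|U(G')-\hat y|^2\le C\alpha.
\]
Add one more round, in which the $nm$ factors of $\hat y$ are queried, and let $W$ be the final subspace. Then $\hat y\in\T_W$. By \eqref{eq:fresh}, the conditional law of $G'+\hat y$ given the seed and the answers is $\gamma_{W,F}$, with $F=\sP_WG'+\hat y$.

Choose $\alpha$ with $C\alpha<\beta^2s^2$. For each fixed $(X_0,\Xi^\circ)$, the law of $G+U(G)$ equals that of $G'+U(G')$, and so it is at $\cW_2$ distance less than $\beta s$ from a $k$-blanket mixture. The mixture can be taken from a countable dense family, and hence measurably. Average over $(X_0,\Xi^\circ)$, using the convexity of $\cW_2^2$, and combine with \eqref{eq:rep}.
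\end{proof}

\subsection*{Proof of Theorem~\ref{thm:blanket}}

For (a), let $\Psi$ be $1$-Lipschitz for $\|\cdot\|$, and set $\beta=(C_0+2)/\eps$. Lemma~\ref{lem:LL} provides $V$ as in Proposition~\ref{prop:tilt}, with $\kappa=2\beta^2$ and $|V-\beta\Psi|\le1$. For $\nu\propto e^{NV}\gamma$, the Gibbs variational principle gives
\[
\int V\,d\nu\ge\frac1N\log\int e^{NV}d\gamma\ge\int V\,d\mu-C_0.
\]
Hence $\int\Psi\,d\nu\ge\int\Psi\,d\mu-\eps$. Proposition~\ref{prop:tilt}, with $s$ small, now gives a $k$-blanket mixture with
\[
\int\Psi\,d(\mu-\bar\gamma)\le2\eps.
\]
The mixture depends on $\Psi$, but $k$ depends only on $n,C_0,\eps$. The $k$-blanket mixtures form a convex set. By \eqref{eq:dual}, its distance from $\mu$ is at most $2\eps$. Since $\eps$ is arbitrary, (a) follows.

For (b), let $\mu_\sigma$ be the law of $G$ given $\sigma$, and put $D_\sigma=D(\mu_\sigma\,|\,\gamma)/N$. Then $\E D_\sigma\le C_0$. Fix $C_1$. If $D_\sigma\le C_1$, apply (a) with constants $C_1$ and $\eps/2$. Otherwise take $W=\{0\}$, for which Talagrand's inequality gives
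\[
\cW_1(\mu_\sigma,\gamma)\le\sqrt{2D_\sigma}\le D_\sigma\sqrt{2/C_1}.
\]
The mean error is at most $\eps/2+C_0\sqrt{2/C_1}$, which is at most $\eps$ for large $C_1$. For each value of $\sigma$, realize the mixture as $F+\sQ_WG'$, with $G'\sim\gamma$ independent of $(W,F)$, and couple it optimally with $\mu_\sigma$. Given $(\sigma,W,F)$, the law of $G'$ is then always $\gamma$. \qed

\subsection*{Proof of Theorem~\ref{thm:gibbs}}

Here $C$ depends only on $n$ and $\beta$. The function $\log Z$ is $\beta N$-Lipschitz. Under $\Pi$, the law of $G$ given $\sigma$ is therefore $\mu_\sigma=e^{N\Psi}\gamma$, with $\Psi$ being $2\beta$-Lipschitz for $\|\cdot\|$. Apply Lemma~\ref{lem:LL} with error $\eps/4$ and then normalize. This gives a probability measure $\nu=e^{NV}\gamma$ with $|V-\Psi|\le\eps/2$.

For $t\le1/2$, let $\bar\gamma_\sigma$ be given by Proposition~\ref{prop:tilt} with $s=t^2$. We have $(\nu^s)^t=\nu^u$ for some $u\le2t$. The formula for the relative entropy of two Gaussians with equal covariance, together with joint convexity, gives
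\[
D(\bar\gamma_\sigma^{\,t}\,|\,\nu^u)\le\frac N{2t^2}\,\cW_2(\bar\gamma_\sigma,\nu^s)^2\le Ct^2N.
\]
The Lipschitz bound on $V$ and (F1) give
\[
\frac1N\log\frac{d\nu^u}{d\gamma}(A)=\frac1N\log\E\,e^{NV(\sqrt{1-u^2}A+uG)}\le V(A)+Ct(1+\|A\|).
\]
The mean of $\|A\|$ under $\bar\gamma_\sigma^{\,t}$ is at most $C$. Therefore
\[
D(\bar\gamma_\sigma^{\,t}\,|\,\mu_\sigma)
=D(\bar\gamma_\sigma^{\,t}\,|\,\nu^u)+\int\log\frac{d\nu^u}{d\mu_\sigma}\,d\bar\gamma_\sigma^{\,t}
\le(Ct+\eps/2)N.
\]
Choose $t\le\eps$ with $Ct\le\eps/2$, and average over $\sigma$. \qed

\section{Evaluation by constructive cavity variables}\label{sec:eval}

This section proves Theorem~\ref{thm:alg}.

\subsection*{The energy of an exploration}

Consider an exploration of fixed size $k$ whose output is a configuration $\sigma$, with $N$ large. Split each new direction into its $K$ layer components, orthonormalize, and insert spare directions where necessary. At the end, query $\hat\sigma^1,\ldots,\hat\sigma^K$. We may thus assume that there are $r=K(k+1)$ rounds, that round $j$ adds one unit vector $w_j\perp W_{j-1}$ supported on the layer $p(j)\equiv j\pmod K$, and that
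\[
\sigma/\sqrt N=\sum_{j=1}^rc_jw_j,
\qquad |c_j|\le1.
\]
Let $P_j$ be the orthogonal projection on $W_j$.

Take a slot $t$ and a tuple $J=(j_s)_{s\ne t}$ of indices in $\{1,\ldots,r\}$. Call $j=\max J$ its \emph{level}. Let $G_{t,J}\in\R^N$ be the contraction of $G$ with $w_{j_s}$ in every slot $s\ne t$, and put
\begin{equation}\label{eq:fields}
g_{t,J}=\sqrt N(\Id-P_j)G_{t,J}+P_j\tilde g_{t,J},
\end{equation}
with auxiliary independent standard Gaussian vectors $\tilde g_{t,J}$.

The first term tests $G$ against products with at least two factors orthogonal to $W_{j-1}$. Such products are orthogonal to $\T_{W_{j-1}}$, and those belonging to distinct pairs $(t,J)$ of level $j$ are mutually orthogonal. By \eqref{eq:fresh}, the vectors $g_{t,J}$ of level $j$ are independent standard Gaussian vectors. They are independent of $w_1,\ldots,w_j$ and of all vectors of lower level.

For indices $j_1,\ldots,j_n$, let $J_t$ be the tuple with $j_t$ deleted. Then, with an error measured in $L^2$,
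\[
\langle G,w_{j_1}\otimes\cdots\otimes w_{j_n}\rangle
=\frac1{\sqrt N}\sum_{t=1}^n\langle g_{t,J_t},w_{j_t}\rangle+O(N^{-1/2}).
\]
Indeed, each term with $j_t\le\max J_t$ has law $N(0,1/N)$. If the largest index occurs once, the remaining term equals the left side. If it occurs at least twice, the left side also has law $N(0,1/N)$, by \eqref{eq:fresh}.

For a layer $p$, set $\theta^p_{t,J}=b_{p_1\ldots p_n}\prod_{s\ne t}c_{j_s}$, where $p_t=p$ and $p_s=p(j_s)$ for $s\ne t$. Substitution in \eqref{eq:H} gives
\begin{equation}\label{eq:energy}
\frac{H_N(\sigma)}N=\frac1N\sum_{p=1}^K\sum_{i\in L_p}\Bigl[\sigma_i\sum_{t,J}\theta^p_{t,J}\,g_{t,J}(i)+h_p(\sigma_i)\Bigr]+O(N^{-1/2}).
\end{equation}
Expanding $\xi_p$ shows that the coefficients have the variances of the constructive cavity field:
\begin{equation}\label{eq:variance}
\sum_{t,\ \max J\le j}(\theta^p_{t,J})^2=\xi_p(\bq_j),
\qquad\text{where}\quad
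q_j^{(p)}=\frac1{\lambda_p}\sum_{j'\le j,\ p(j')=p}c_{j'}^2.
\end{equation}

\subsection*{The upper bound}

We first show that, for fixed $k$,
\begin{equation}\label{eq:explbound}
\sup_{\text{explorations of size }k}\E\bigl(H_N(\sigma)/N-\cE\bigr)_+\longrightarrow0.
\end{equation}
Take any sequence of explorations. For each layer $p$, consider the empirical law over $i\in L_p$ of
\[
\bigl(\sigma_i,\ (\sqrt Nw_j(i))_j,\ (g_{t,J}(i))_{t,J}\bigr).
\]
Its second moments are bounded in probability. Along a subsequence, these random laws and the coefficients $c_j$ converge jointly in distribution. Fix a realization of the limit and a layer $p$. Denote the coordinates of the limit law by $s$, $u_j$ and $\mathbf g_j$, where $\mathbf g_j$ collects the fields of level $j$.

Apply the law of large numbers conditionally at each level, to a countable determining family of test functions. It shows that, for almost every realization, $\mathbf g_j$ is standard Gaussian and independent of $(u_{\le j},\mathbf g_{<j})$. Let $z_j$ be its component along the vector of coefficients $\theta^p_{t,J}$ of level $j$, or any component if that vector vanishes. By successive conditional sampling, the law of $(u_1,z_1,\ldots,u_r,z_r,s)$ can be realized with $u_j$ a function of $(\omega,z_{<j})$ and $s$ a function of $(\omega,z_{\le r})$.

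Put $v_j=\sum_{j'\le j}c_{j'}u_{j'}$. The spins are bounded, so uniform integrability gives $\E[sv_j]=q_j^{(p)}$. Fatou's lemma gives $\E v_j^2\le q_j^{(p)}$. Since $v_j$ is a function of $(\omega,z_{<j})$, the Cauchy--Schwarz inequality yields \eqref{eq:admissible}. By \eqref{eq:energy} and \eqref{eq:variance}, the limiting energy is almost surely one of the values in \eqref{eq:E}. The energies are uniformly integrable because $|H_N|\le CN(1+\|G\|)$. This proves \eqref{eq:explbound}.

Now let $\sigma(G)$ be a deterministic $(\delta,\tau)$-stable algorithm. By (F4), the Hermite truncation $f$ of $\sigma/\sqrt N$ at degree $d=\lceil1/\delta\rceil$ has $\E|f-\sigma/\sqrt N|^2\le\tau$. Theorem~\ref{thm:causal} gives an exploration of $G'$, of size $k(n,\delta,\eps)$, with output $y$. Let $\sigma'$ be a configuration nearest to $\sqrt Ny$. Then $\E|\sigma-\sigma'|^2\le4(\tau+\eps^2)N$. If $H'_N$ denotes the Hamiltonian with couplings $G'$, we have
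\[
\frac{|H_N(\sigma)-H'_N(\sigma')|}N\le C(1+\|G\|)\frac{|\sigma-\sigma'|}{\sqrt N}+C\|G-G'\|.
\]
The right side has mean at most $C(\sqrt\tau+\eps)$. By \eqref{eq:explbound},
\[
\E\bigl(H_N(\sigma)/N-\cE\bigr)_+\le C(\sqrt\tau+\eps)+o(1),
\]
where the last term is uniform in the algorithm and in $\tau$. For a randomized algorithm, apply this bound at each value of the seed and use Jensen's inequality. Letting $N\to\infty$ and then $\eps\to0$ proves part (a).

\subsection*{The matching algorithm}

Fix a profile with $r$ steps and admissible rules whose value is at least $\cE-\tau$. For each layer we construct orthonormal random variables $u_{\ell,p}=u_{\ell,p}(\omega,z_{<\ell})$ with
\[
\E[s_pu_{\ell,p}]=\Delta_{\ell,p}:=\bigl(q_\ell^{(p)}-q_{\ell-1}^{(p)}\bigr)^{1/2}.
\]
Given the earlier variables, let
\[
e=\E(s_p\mid\omega,z_{<\ell})-\sum_{j<\ell}\Delta_{j,p}u_{j,p}.
\]
This variable is orthogonal to them, and $\E[s_pe]=\E e^2\ge\Delta_{\ell,p}^2$ by \eqref{eq:admissible}. Enlarge $\omega$ by a new independent standard Gaussian $\chi$, and put
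\[
u_{\ell,p}=\frac{\Delta_{\ell,p}}{\E e^2}\,e+\Bigl(1-\frac{\Delta_{\ell,p}^2}{\E e^2}\Bigr)^{1/2}\chi.
\]
If $e=0$, take $u_{\ell,p}=\chi$.

The algorithm gives every site an independent seed $\omega_i$. At stage $\ell$ it forms, for each layer, the vector with entries $u_{\ell,p}(\omega_i,z_{<\ell}(i))$ for $i\in L_p$. It orthonormalizes these $K$ vectors against the earlier ones, queries them, and computes the new fields \eqref{eq:fields}.

For $i\in L_p$, it then sets $z_\ell(i)$ equal to the sum $\sum\bar\theta^p_{t,J}g_{t,J}(i)$ over the new fields, normalized to unit variance. Here $\bar\theta$ is defined as $\theta$, with the coefficient $c_j$ of the vector of stage $\ell'$ and layer $p'$ replaced by the constant $\sqrt{\lambda_{p'}}\Delta_{\ell',p'}$. If the sum has zero variance, $z_\ell(i)$ is a new Gaussian taken from the seed. The output is
\[
\sigma_i=s_p\bigl(\omega_i,z_1(i),\ldots,z_r(i)\bigr),
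\qquad i\in L_p.
\]

The tuples $(\omega_i,z_1(i),\ldots,z_r(i))$ are independent and have exactly the single-site law. By the law of large numbers, the Gram matrix of the normalized input vectors tends to the identity, and every $c_j$ tends to the constant that replaced it. To apply \eqref{eq:energy}, we append the $K$ final queries of $\hat\sigma^1,\ldots,\hat\sigma^K$. Their fields are independent of $\sigma$ and contribute $o(1)$. Hence the energy per spin converges in probability to the value of the chosen rules.

It remains to check stability. Run the algorithm with the same seed on $G$ and $G_\delta$. Call corresponding vectors close if their distance tends to zero in probability as $N\to\infty$ and then $\delta\to0$, after division by $\sqrt N$ for vectors with entries of order one.

Suppose that the vectors of all stages before $\ell$ are close. Approximate $u_{\ell,p}$ in $L^2$ by a Lipschitz function. Both runs have independent site variables with the same law, so the approximation is accurate in both, and the new input vectors are close. Their orthonormalizations are close because the Gram matrices tend to the identity. The contractions $G_{t,J}$ in the two runs differ by at most $\|G-G_\delta\|$ plus $\|G\|$ times the sum of the changes in the $w_{j_s}$. Therefore the fields \eqref{eq:fields}, and hence the vectors $z_\ell$, are close. The same approximation applied to $s_p$ shows that the outputs are close. Since the outputs are bounded, the algorithm is $(\delta,\tau)$-stable for small $\delta$ and large $N$. This proves part (b). \qed

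\section{Checks}\label{sec:checks}

Throughout this section $n=2$, so a blanket of dimension $k$ has $\operatorname{rank}F\le2k$.

\subsection*{The layer-wise gauge}

Consider the Ising RBM/DBM with $h_p(s)=h^{(p)}s$ and a profile ending at $\mathbf1$. Use $\omega$ to assign a site of layer $p$ to blanket $\ell$ with probability $q_\ell^{(p)}-q_{\ell-1}^{(p)}$. Align its spin with the sum of $h^{(p)}$ and the field of the preceding blankets. The spins of the first $\ell$ blankets are determined by $(\omega,z_{<\ell})$, so \eqref{eq:admissible} holds. The value is
\[
\sum_{p=1}^K\lambda_p\sum_{\ell=1}^r\bigl(q_\ell^{(p)}-q_{\ell-1}^{(p)}\bigr)\,
\E\Bigl|h^{(p)}+z\sqrt{(M\bq_{\ell-1})_p}\Bigr|.
\]
This is the energy obtained by optimizing the interfaces of Ref.~\cite{FCBP} one after another. General admissible rules are allowed to decide a spin gradually.

\subsection*{The blanket cannot be fixed in advance}

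Fix $W$ of bounded dimension. Let $\sigma=(u,v)$ maximize $u^\top(\sQ_WG)v$ over a $1/8$-net of the sphere of size $e^{O(N)}$. This maximum has mean at least $1$ for large $N$. If $G'$ is independent of $\sigma$, then $u^\top(\sQ_WG')v$ has mean zero. With this $W$, the error in Theorem~\ref{thm:blanket}(b) is therefore at least $1$.

\subsection*{The norm cannot be made Euclidean}

Let $\sigma_i=\operatorname{sign}G_{ii}$ and $S=\operatorname{diag}(\sigma)/\sqrt N$. Then $|S|=1$ and $\E\langle G,S\rangle=\sqrt{2/\pi}$. On the other hand, $\E\langle\sQ_WG',S\rangle=0$ and $|\langle F,S\rangle|\le2k\|F\|/\sqrt N$. For bounded $k$, the mean Euclidean error is thus at least $\sqrt{2/\pi}-o(1)$.

\subsection*{The scale of the entropy is optimal}

Let $\mu$ be the law of $G+5P$, where $P$ is an orthogonal projection of rank $2k+1$. Its relative entropy is $25(2k+1)N/2$. The $(2k+1)$th singular value is $1$-Lipschitz for $\|\cdot\|$. Since $\E\|G\|\le2$, its mean is at least $3$ under $\mu$ and at most $2$ under any $k$-blanket mixture. Hence $k$ must grow with $C_0$, and Theorem~\ref{thm:blanket}(a) fails for any entropy bound growing faster than $N$.

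\section{Relation with other formulations}\label{sec:relation}

\subsection*{Conditioned disorder}

Talagrand's inequality~\cite{Talagrand} gives $G=G'+\Delta$, with $G'$ independent of $\sigma$ and $\E|\Delta|^2\le2C_0$. In injective norm, $\Delta$ is close to a tensor of bounded rank. It depends on $G'$ in an uncontrolled way, however, so this representation does not describe a conditional law. The content of Theorem~\ref{thm:blanket} is that $G'$ is independent of the low-rank data as well.

The decompositions of Eldan~\cite{Eldan} and Austin~\cite{Austin} apply when the complexity of the set of gradients is small compared with the entropy scale. Here both are of order $N$, and mixtures of translated Gaussians do not suffice. For instance, they cannot describe the event that $|Gv|$ is small for a fixed unit vector $v$. Theorem~\ref{thm:blanket} is also analogous to Unruh's replacement of advice about a random oracle by the fixing of some of its values~\cite{Unruh}.

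Classical quiet planting~\cite{ACO,KZ} plants the configuration alone and requires the quenched and annealed pressures to agree. At low temperature, Subag~\cite{Subag} describes the Gibbs measure of pure spherical models by conditioning on critical points. Ref.~\cite{BCHIM} uses the log-concavity of the disorder given a Gibbs sample, together with a transitive symmetry of the configurations. These results give explicit information on particular classes of models. Theorems~\ref{thm:blanket} and~\ref{thm:gibbs} assume no such structure.

\subsection*{Algorithms}

Montanari and Wein~\cite{MW} proved that message passing matches constant-degree polynomials in rank-one matrix estimation, and Jones and Pesenti~\cite{JP} reduce permutation-symmetric polynomials to tree diagrams. Theorem~\ref{thm:causal} simulates each polynomial individually, without symmetry and for tensors of every order.

Stability as an obstruction in random optimization was developed in Ref.~\cite{GJW}. Using the branching overlap gap property, Huang and Sellke obtained energy thresholds for Lipschitz algorithms in even Ising and spherical models~\cite{HS1} and in multi-species spherical models~\cite{HS2}. Theorem~\ref{thm:alg} covers finite spin sets with several layers, non-convex covariances and odd orders, and its proof uses no overlap gap. The computation in Section~\ref{sec:eval} is an instance of Bolthausen's conditioning method~\cite{Bolthausen}, and is related to the reduction of first-order methods to message passing~\cite{CMW}. The matching algorithm, and the martingale form of \eqref{eq:E}, follow the ideas of incremental message passing~\cite{Montanari,AMS}.

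\subsection*{Tools}

Lemma~\ref{lem:chaos} combines the iterated Khintchine inequality~\cite{HP} with the greedy decomposition of Frieze and Kannan~\cite{FK}. Decompositions of scalar Gaussian polynomials into pieces of lower degree appear in Refs.~\cite{Kane,DS}. The regularization in Lemma~\ref{lem:LL} is due to Lasry and Lions~\cite{LL}, and the sampling step in Proposition~\ref{prop:tilt} is Maurey's argument.

\section{Discussion}\label{sec:discussion}

The results separate two features of the blanket picture. The first is that finitely many interface fields screen the rest of the Gaussian disorder. Up to a small error in injective norm, this holds after any discrete selection carrying $O(N)$ information. The second is that the fields can be generated in order, each one independently of what came before. This holds for stable algorithms, and in the layered model it leads exactly to the energy \eqref{eq:E}. Whenever the ground-state energy exceeds $\cE$, a ground state still has a blanket of bounded dimension, but no exploration of bounded size reaches its energy.

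We have not identified the law of $(W,F)$ for a given Gibbs measure, and we have not proved the REM--GREM ansatz of Refs.~\cite{Franchini,FCBP}. Our bound on $k$ in Theorem~\ref{thm:blanket} is very large, because the degree used in Proposition~\ref{prop:tilt} grows quickly with $1/\eps$. It would be useful to know whether a bound polynomial in $C_0/\eps$ is possible.

\appendix

\section{Technical details}\label{app:tech}

\subsection*{Standard facts}

\begin{enumerate}
\item[(F1)] A net argument and Gaussian concentration give a constant $c_n$, independent of $N$, such that $\E\|G\|^2\le c_n^2$ and $\log\E e^{Na\|G\|}\le N(ac_n+a^2/2)$ for $a\ge0$.

\item[(F2)] For Gaussian polynomials of degree at most $d$ with values in a normed space, the $L^q$ norm is at most $C(d,q)$ times the $L^1$ norm, for every $q<\infty$~\cite[Chapter~3]{PG}.

\item[(F3)] If $Y$ is a polynomial with values in a normed space and $g,g'$ are independent standard Gaussian vectors, then $\E\|Y(g)-\E Y\|\le\frac\pi2\E\|DY(g)[g']\|$. This is the Maurey--Pisier inequality~\cite{Pisier}.

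\item[(F4)] If $f\in L^2(\gamma)$ is Euclidean-valued with Hermite components $f_j$, then
\[
\E|f(G)-f(G_\delta)|^2=2\sum_j\bigl(1-(1-\delta)^j\bigr)\E|f_j|^2\ge\sum_{j\ge1/\delta}\E|f_j|^2.
\]

\item[(F5)] Talagrand's inequality~\cite{Talagrand} reads $\cW_2(\mu,\gamma)^2\le2D(\mu\,|\,\gamma)/N$. Optimal couplings exist and can be chosen measurably in their marginals~\cite[Chapter~5]{Villani}. The distance $\cW_1$ comes from the Kantorovich--Rubinstein norm on signed measures of mass zero and finite first moment. Its dual is the space of Lipschitz functions modulo constants~\cite{Weaver}. For a convex set $\mathcal M$ of probability measures, the Hahn--Banach theorem therefore gives
\begin{equation}\label{eq:dual}
\inf_{\nu\in\mathcal M}\cW_1(\mu,\nu)=\sup_{\operatorname{Lip}(\Psi)\le1}\ \inf_{\nu\in\mathcal M}\int\Psi\,d(\mu-\nu),
\end{equation}
provided that all the measures have finite first moment.
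\end{enumerate}

\subsection*{Regularization without dependence on the dimension}

\begin{lemma}\label{lem:LL}
Let $\Psi$ be $\beta$-Lipschitz for $\|\cdot\|$, and let $\eps>0$. There is a function $V$, also $\beta$-Lipschitz for $\|\cdot\|$, such that $|V-\Psi|\le\eps$ and $\nabla V$ is $\kappa$-Lipschitz for $|\cdot|$, with $\kappa=2\beta^2/\eps$. Moreover, any function with these two Lipschitz properties, for any $\beta$ and $\kappa$, satisfies
\begin{equation}\label{eq:holder}
|\nabla V(A+\Delta)-\nabla V(A)|^2\le8\kappa\beta\|\Delta\|.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=\eps/\beta^2$ and define
\[
\phi(B)=\inf_\Delta\Bigl[\Psi(B+\Delta)+\frac{|\Delta|^2}{2\eta}\Bigr],
\qquad
V(A)=\sup_\Delta\Bigl[\phi(A+\Delta)-\frac{|\Delta|^2}\eta\Bigr].
\]
Infima and suprema of translates preserve the Lipschitz constant. Since $\|\cdot\|\le|\cdot|$, we have $0\le\Psi-\phi\le\eps/2$ and $0\le V-\phi\le\eps/4$.

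The function $V(A)+|A|^2/\eta$ is a supremum of affine functions, so it is convex. Similarly, $\phi(B)-|B|^2/(2\eta)$ is concave. Hence
\[
V(A)-\frac{|A|^2}\eta=\sup_B\Bigl[\phi(B)-\frac{|B|^2}{2\eta}-\frac2\eta\Bigl|A-\frac B2\Bigr|^2\Bigr]
\]
is a partial supremum of a jointly concave function, and is concave. These two bounds show that $\nabla V$ exists and is $(2/\eta)$-Lipschitz.

For \eqref{eq:holder}, let $u(A)=V(A+\Delta)-V(A)$. Then $|u|\le\beta\|\Delta\|$, and $\nabla u$ is $2\kappa$-Lipschitz. One gradient step gives
\[
2\beta\|\Delta\|\ge u\Bigl(A+\frac{\nabla u(A)}{2\kappa}\Bigr)-u(A)\ge\frac{|\nabla u(A)|^2}{4\kappa}.
\qedhere
\]
\end{proof}

\end{document}
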